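# The Number of Local Parametrizations Needed in the Pole Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(F,G)$ be a real controllable system of order $n$, with $r$ independent inputs and controllability indices $k_1\ge\dots\ge k_r$. Baragaña, Puerta and Zaballa gave rational local parametrizations of the manifold of matrices $K$ that place $F+GK$ in a prescribed similarity class. We study how many parametrizations are needed to cover this manifold. For distinct real poles, an atlas whose members are rational or have contractible domains must have at least $1+\sum_i(i-1)k_i$ members. This number is attained by smooth parametrizations defined on a whole Euclidean space. For the same poles, the smallest subatlas of the atlas of Baragaña, Puerta and Zaballa has $n!/(k_1!\cdots k_r!)$ members. When the poles are all real, all nonreal, or distinct, we also determine when the manifold is diffeomorphic to a Euclidean space.

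## 1. Introduction

Consider a controllable system
$$\dot x(t)=Fx(t)+Gu(t),\qquad F\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times r},$$
with controllability indices $k_1\ge\dots\ge k_r$. Let $\underline\alpha:\alpha_1\mid\dots\mid\alpha_n$ be monic real polynomials whose degrees add up to $n$, and let $\mathcal O(\underline\alpha)$ be the similarity class with these invariant polynomials. The solutions of the general pole assignment problem form the set
$$\mathcal H=\{K\in\mathbb R^{r\times n}: F+GK\in\mathcal O(\underline\alpha)\}.$$
We assume throughout that $\mathcal H\neq\emptyset$ and $\operatorname{rank}G=r$. Redundant inputs only multiply $\mathcal H$ by a Euclidean space.

Rosenbrock [16] determined when $\mathcal H$ is nonempty. There are formulas that produce its elements from redundant parameters (see [17] and its references). Baragaña, Puerta and Zaballa [1] proved that $\mathcal H$ is a manifold, computed its dimension $d$, and covered it by finitely many rational parametrizations with exactly $d$ parameters. We ask how far this can be improved: can the parametrization be made global and, if not, how many local ones are needed?

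We call a parametrization *tame* if it is rational, as in [1], or if its domain is contractible. Put
$$\nu=\sum_{i=1}^r(i-1)k_i .$$
Our main result (Theorem 5.2) is that, for distinct real poles, **the least number of tame parametrizations covering $\mathcal H$ is exactly $1+\nu$**. The lower bound is a case of one that applies to any similarity class and is expressed through its simple poles (Theorem 3.3). Some restriction such as tameness is necessary (Proposition 5.3).

The atlas of [1] is far from this minimum. For distinct real poles it needs exactly $n!/(k_1!\cdots k_r!)$ of its members (Theorem 5.5). With three inputs and indices $(4,4,4)$, this is $34650$, whereas $13$ tame parametrizations, or $25$ explicit rational ones, suffice.

We also decide when $\mathcal H$ is diffeomorphic to $\mathbb R^d$, provided that the poles are all real, all nonreal, or distinct (Theorem 6.2). In the first two cases, for any Jordan structure, this happens exactly when Rosenbrock's inequalities are all equalities. In the third there is one further family, which also yields a global polynomial parametrization of the example worked out in [1].

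Topological obstructions of this kind are classical for spaces of *systems*. Hazewinkel [9] studied the nonexistence of continuous canonical forms, and Delchamps [4] applied Morse theory to identification. Here the system is fixed and the space is that of its feedback matrices. Over finite fields, the corresponding sets have recently been counted by Ram [15].

Our upper bound uses ideas from Springer theory. The matrices $F+GK$ form a family transversal to the similarity classes, closely related to the slices of Mirković and Vybornov [14]. We deform $\mathcal H$ as Slodowy [18] deforms such slices, and obtain a Morse function from a group action, following Frankel [7] and Duistermaat [5]. The numbers $\nu$ and $n!/(k_1!\cdots k_r!)$ are well known as the dimension and the total Betti number of a complex Springer fiber [3, 20]. Real Springer fibers with two Jordan blocks are described in [6]. We know of no earlier determination of the number of charts of $\mathcal H$.

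Section 2 collects notation and known results. Section 3 proves the lower bound, and Section 4 constructs the Morse function. Minimal atlases are treated in Section 5 and global parametrizations in Section 6, which ends with an example. A covering lemma is proved in the Appendix.

## 2. Notation and Preliminary results

### 2.1. Partitions and Rosenbrock's condition

For partitions, $\underline a^*$ is the conjugate of $\underline a$, sums are taken componentwise, and $\prec$ is majorization. Let $\underline k=(k_1,\dots,k_r)$ and $\underline k^*=(r_1,r_2,\dots)$. Counting by columns in the diagram of $\underline k$ gives
$$\nu=\sum_j\binom{r_j}{2}.\tag{1}$$
Write $\delta_i=\alpha_{n-i+1}$. Rosenbrock's theorem says that $\mathcal H\ne\emptyset$ if and only if $\underline k\prec(\deg\delta_1,\deg\delta_2,\dots)$. In particular, $\delta_i=1$ for $i>r$.

The *poles* are the roots of $\delta_1\cdots\delta_r$. A pole is *simple* if it is a simple root of this product, and the poles are *distinct* if all are simple. In that case $d=n(r-1)$ by [1, Theorem 3.2].

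### 2.2. Feedback matrices as polynomial matrices

A feedback equivalence changes $K$ by an affine bijection and $F+GK$ by a fixed similarity [1, Proposition 3.3]. We may therefore take $(F,G)$ in Brunovsky form. The state coordinates are then $x_{i,j}$, with $1\le i\le r$ and $0\le j<k_i$, and
$$\dot x_{i,j}=x_{i,j+1}\quad(j<k_i-1),\qquad \dot x_{i,k_i-1}=u_i .$$
Let $S(s)$ be the $n\times r$ matrix with $s^j$ in position $((i,j),i)$ and zeros elsewhere. Put
$$D_K(s)=\operatorname{diag}(s^{k_1},\dots,s^{k_r})-KS(s).$$
Then $(sI-F-GK)S(s)=GD_K(s)$. The map $K\mapsto D_K$ is an affine bijection onto the set $\mathcal D(\underline k)$ of real polynomial matrices whose $i$-th column is $s^{k_i}e_i$ plus terms of degree less than $k_i$. We identify $K$ with $D_K$. The following facts are standard (see [11, Chapters 6 and 7]).

**Lemma 2.1.** *We have $K\in\mathcal H$ if and only if the invariant factors of $D_K$ are $\delta_r\mid\dots\mid\delta_1$. For $\lambda\in\mathbb C$, the matrix $S(\lambda)$ maps $\ker D_K(\lambda)$ isomorphically onto $\ker(\lambda I-F-GK)$.*

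The next lemma restates the computation in the proof of [1, Theorem 3.2].

**Lemma 2.2.** *For any controllable pair, whatever the rank of $G$, the map*
$$\Phi:\mathbb R^{r\times n}\times\mathrm{Gl}(n)\to\mathbb R^{n\times n},\qquad \Phi(K,T)=T^{-1}(F+GK)T,$$
*is a submersion.*

**Proof.** Put $X=F+GK$. Up to conjugation by $T$, the image of the differential consists of the matrices $GV+XY-YX$. If $\operatorname{tr}(UZ)=0$ for all such matrices $Z$, then $UG=0$ and $UX=XU$. Hence $UX^jG=0$ for all $j$, and $U=0$ by controllability. $\square$

### 2.3. Parametrizations

A *parametrization* is a diffeomorphism $\varphi$ from an open set $W\subseteq\mathbb R^d$ onto an open subset of $\mathcal H$. It is *rational* if $\varphi=N/q$, where $N$ is a polynomial matrix and $q$ is a polynomial without zeros in $W$. It is *tame* if it is rational or $W$ is contractible.

Let $c(\mathcal H)$ and $c_{\rm rat}(\mathcal H)$ be the least numbers of tame and of rational parametrizations whose images cover $\mathcal H$. The parametrizations of [1] are rational, so $c(\mathcal H)\le c_{\rm rat}(\mathcal H)<\infty$.

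### 2.4. Changes of sign

Cohomology has coefficients in $\mathbb Z/2$. We write $\beta(X)=\sum_i\dim H^i(X)$ and call $X$ *acyclic* if $\beta(X)=1$.

The group $\Gamma$ of diagonal $r\times r$ matrices with diagonal entries $\pm1$ acts on $\mathcal H$ by $D\mapsto\Sigma D\Sigma$. Its fixed points are the diagonal matrices in $\mathcal H$, which form a finite set. Smith theory for finite $2$-groups [2, Chapter III] gives the following.

**Lemma 2.3.** *Let $\Gamma'$ be a subgroup of $\Gamma$, with fixed set $\mathcal H^{\Gamma'}$. Then $\beta(\mathcal H^{\Gamma'})\le\beta(\mathcal H)$. If $\mathcal H$ is acyclic, so is $\mathcal H^{\Gamma'}$.*

## 3. A lower bound for the number of parametrizations

For a simple pole $\lambda$, the eigenspaces $\ker(\lambda I-F-GK)$ form a line bundle $\xi_\lambda$ over $\mathcal H$. We regard it as real if $\lambda\in\mathbb R$ and as complex otherwise. Let $x_\lambda$ be its top Stiefel–Whitney class, which has degree one or two, respectively.

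**Lemma 3.1.** *The bundle $\xi_\lambda$ is trivial on the image of every tame parametrization. Consequently, if some product of $L$ classes $x_\lambda$, with repetitions allowed, is nonzero, then $c(\mathcal H)\ge L+1$.*

**Proof.** The first claim is clear for a contractible domain. Let $\varphi=N/q$ be rational on $W$. The polynomial matrix
$$Z=\operatorname{adj}\big(q(\lambda I-F)-GN\big)$$
has rank one at every point of $W$, and its columns lie in the eigenspace. Its $2\times2$ minors vanish on an open set, hence identically. Polynomial rings over $\mathbb R$ and $\mathbb C$ have unique factorization, so $Z=uv^T$ with polynomial vectors $u$ and $v$. The vector $u$ has no zero in $W$, and it trivializes $\varphi^*\xi_\lambda$.

Now suppose that $\mathcal H$ is covered by $L$ tame images $U_1,\dots,U_L$. The $i$-th factor of the product vanishes on $U_i$, so it lifts to $H^*(\mathcal H,U_i)$. The product then lifts to $H^*(\mathcal H,\bigcup_i U_i)=0$, a contradiction. $\square$

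To find long nonzero products we map flag manifolds into $\mathcal H$. For $\mathbb K=\mathbb R$ or $\mathbb C$, let $\mathrm{Fl}_h(\mathbb K)$ be the manifold of $h$-tuples $(L_1,\dots,L_h)$ of mutually orthogonal lines in $\mathbb K^h$. Let $y_i$ be the top Stiefel–Whitney class of the bundle $L_i$. Since $\mathrm{Fl}_h(\mathbb K)$ is a tower of projective bundles, the Leray–Hirsch theorem gives
$$y_1^{h-1}y_2^{h-2}\cdots y_{h-1}\ne0.\tag{2}$$
This product has $\binom h2$ factors.

**Lemma 3.2.** *Let $\mu_1,\dots,\mu_h$ be distinct numbers, either all real ($\mathbb K=\mathbb R$) or all in the open upper half-plane ($\mathbb K=\mathbb C$). There is a continuous family of real monic $h\times h$ matrix polynomials $Q$, parametrized by $\mathrm{Fl}_h(\mathbb K)$, such that $\ker Q(\mu_i)=L_i$ for all $i$. Moreover:*

*(i) If $\mathbb K=\mathbb R$, then $Q$ has degree one and $\det Q=\prod_i(s-\mu_i)$.*

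*(ii) If $\mathbb K=\mathbb C$, then $Q$ has degree two and $\det Q=\prod_i(s-\mu_i)(s-\bar\mu_i)$.*

**Proof.** Let $Z$ be the matrix that acts on $L_i$ as multiplication by $\mu_i$. In the real case take $Q=sI-Z$.

In the complex case, $\operatorname{Im}(v^*Zv)>0>\operatorname{Im}(v^*\bar Zv)$ for all $v\ne0$. Hence $Z-\bar Z$ is invertible. The matrices
$$C_1=-(Z^2-\bar Z^2)(Z-\bar Z)^{-1},\qquad C_0=-Z^2-C_1Z$$
are real. Take $Q=s^2I+sC_1+C_0$. Then $Q(\mu_i)L_i=0$. So the real monic polynomial $\det Q$, of degree $2h$, has the $2h$ distinct roots $\mu_i,\bar\mu_i$. These roots are therefore simple, and $\ker Q(\mu_i)=L_i$. $\square$

**Theorem 3.3.** *Suppose that there are $a$ simple real poles and $b$ conjugate pairs of simple nonreal poles. Let $\delta_1'$ be $\delta_1$ with the factors belonging to the simple poles removed, and let $\delta'_i=\delta_i$ for $i\geq2$. If $\underline a$ and $\underline b$ are partitions of $a$ and $b$ such that*
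$$\underline k\ \prec\ \underline k':=\underline a^*+2\underline b^*+(\deg\delta_1',\deg\delta_2',\dots),\tag{3}$$
*then*
$$c(\mathcal H)\ \ge\ 1+\sum_j\binom{a_j}2+\sum_j\binom{b_j}2 .$$

**Proof.** Divide the simple real poles into groups of sizes $a_j$, and the simple poles in the upper half-plane into groups of sizes $b_j$. List all the groups so that their sizes satisfy $h_1\ge\dots\ge h_m$. Let $Q_1,\dots,Q_m$ be the corresponding families of Lemma 3.2, and let $\mathcal Z$ be the product of their flag manifolds.

It suffices to find a continuous map $\mathcal Z\to\mathcal H$ under which each $\xi_\lambda$ pulls back to the bundle $L_i$ attached to $\lambda$. The result then follows from (2), the Künneth formula and Lemma 3.1.

We first construct such a map for a system with indices $\underline k'$. Let $r'$ be the number of nonzero parts of $\underline k'$. By (3), $r'\le r$. For $z\in\mathcal Z$ put
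$$D_z=\operatorname{diag}(Q_1,I_{r'-h_1})\cdots\operatorname{diag}(Q_m,I_{r'-h_m})\,\operatorname{diag}(\delta'_1,\dots,\delta'_{r'}).\tag{4}$$
Multiply out from the left. By induction, the $i$-th column of each partial product is a power of $s$ times $e_i$, plus terms of lower degree. Indeed, just before the factor containing $Q_j$ is applied, the first $h_j$ columns have equal degrees, because the sizes are nonincreasing. That factor raises these degrees by $\deg Q_j$ and keeps the leading coefficients. The last factor multiplies each column by a monic polynomial. Thus $D_z\in\mathcal D(\underline k')$.

At a multiple pole, all factors of (4) but the last are invertible. At a simple pole, $\det D_z$ has a simple zero. So $D_z$ has the prescribed invariant factors. If $\lambda$ belongs to the $j$-th group, only the $j$-th factor is singular at $\lambda$. The product of the later factors then maps $\ker D_z(\lambda)$ isomorphically onto $\ker Q_j(\lambda)\oplus0$, continuously in $z$. By Lemma 2.1, this completes the proof when $\underline k'=\underline k$.

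In general, let $(F',G')$ be the Brunovsky pair with indices $\underline k'$, completed with zero columns so that it has $r$ inputs. Let $K'(z)$ be the feedback matrix of $D_z$, completed with zero rows, and put $X(z)=F'+G'K'(z)$. We use the perturbation theorem for controllability indices [8]: if $\underline k\prec\underline k'$, then every controllable pair with indices $\underline k'$ is a limit of pairs with indices $\underline k$.

Let $(F'',G'')$ be a pair with indices $\underline k$ close to $(F',G')$. Let $J_z$ be the differential at $(K'(z),I)$ of the map $\Phi$ associated with $(F',G')$. We solve
$$T^{-1}(F''+G''K)T=X(z),\qquad (K,T)=(K'(z),I)+J_z^*Y,$$
for $Y\in\mathbb R^{n\times n}$. When $(F'',G'')=(F',G')$, a solution is $Y=0$. The derivative with respect to $Y$ there is $J_zJ_z^*$, which is invertible by Lemma 2.2. Since $\mathcal Z$ is compact, the implicit function theorem gives a solution $Y(z)$, continuous on $\mathcal Z$, once $(F'',G'')$ is close enough to $(F',G')$.

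The matrix $T(z)$ carries the eigenspaces of $X(z)$ to those of $F''+G''K(z)$. As $(F'',G'')$ is feedback equivalent to $(F,G)$, we obtain the required map. $\square$

A generic system satisfies $k_1-k_r\le1$. For such systems the bound takes a simple form.

**Corollary 3.4.** *With $a$ and $b$ as in Theorem 3.3, if $k_1-k_r\le1$ then*
$$c(\mathcal H)\ge1+\tfrac12(r-1)(a+b)-\tfrac14r^2 .$$

**Proof.** Take $\underline a=(r,\dots,r,t)$ with $0\le t<r$, and choose $\underline b$ in the same way. Then $\underline k'$ has at most $r$ nonzero parts. Every such partition of $n$ majorizes $\underline k$, so (3) holds. Finally,
$$\sum_j\binom{a_j}2=\frac{(r-1)a-t(r-t)}2\ge\frac{(r-1)a}2-\frac{r^2}8,$$
and likewise for $\underline b$. $\square$

## 4. Geometric structure of $\mathcal H$ in the real diagonalizable case

In this section we assume that $\mathcal O(\underline\alpha)$ is the class of
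$$A=\operatorname{diag}(\lambda_1I_{w_1},\dots,\lambda_\ell I_{w_\ell}),\qquad \lambda_1,\dots,\lambda_\ell\in\mathbb R\ \text{ distinct}.\tag{5}$$
Let $M(\underline k,\underline w)$ be the number of $r\times\ell$ matrices of zeros and ones with row sums $k_i$ and column sums $w_j$. When all $w_j=1$, it equals $n!/(k_1!\cdots k_r!)$.

Each such matrix $(\epsilon_{ij})$ gives a diagonal element of $\mathcal H$, with $i$-th entry $\prod_j(s-\lambda_j)^{\epsilon_{ij}}$, and all diagonal elements arise in this way. By Lemma 2.3,
$$\beta(\mathcal H)\ge M(\underline k,\underline w).\tag{6}$$

We now move all the poles to zero while keeping track of an invariant flag. Let $\mathcal F$ be the compact manifold of flags $V:0=V_0\subset\dots\subset V_\ell=\mathbb R^n$ with $\dim V_j/V_{j-1}=w_j$. Define
$$\mathcal Y=\{(\tau,K,V)\in\mathbb R\times\mathbb R^{r\times n}\times\mathcal F:\ (F+GK-\tau\lambda_jI)V_j\subseteq V_{j-1}\text{ for all }j\},$$
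and let $\mathcal Y_\tau$ be its fiber over $\tau$.

If $V$ is the image of the standard flag under $T$, the condition says that $\Phi(K,T)-\tau A$ is strictly block upper triangular. By Lemma 2.2, $\mathcal Y$ is a closed submanifold and $\tau:\mathcal Y\to\mathbb R$ is a submersion. Forgetting the flag is a diffeomorphism $\mathcal Y_1\to\mathcal H$, whose inverse takes $V_j$ to be the sum of the first $j$ eigenspaces.

Let $\Lambda$ be the diagonal $n\times n$ matrix with entry $j-k_i+i/r$ at the coordinate $(i,j)$. Its diagonal entries are distinct. A direct computation gives
$$e^te^{t\Lambda}(F+GK)e^{-t\Lambda}=F+GK_t ,$$
where $K_t$ is obtained by multiplying the entry $K_\gamma$ in position $\gamma=(h,(i,j))$ by $e^{t\omega_\gamma}$, with
$$\omega_\gamma=k_i-j+(h-i)/r>0 .$$
Thus $\psi_t(\tau,K,V)=(e^t\tau,K_t,e^{t\Lambda}V)$ is a flow on $\mathcal Y$. Choose $L>0$ such that every $L/\omega_\gamma$ is an integer, and put
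$$\rho(K)=\sum_\gamma K_\gamma^{2L/\omega_\gamma}.$$
Then $\rho\circ\psi_t=e^{2Lt}\rho$, and $(\tau,\rho):\mathcal Y\to\mathbb R^2$ is proper.

**Lemma 4.1.** *The manifolds $\mathcal H$ and $\mathcal Y_0$ are diffeomorphic.*

**Proof.** The flow preserves $\mathcal Y_0$, so $\rho|_{\mathcal Y_0}$ has no critical point with $\rho>0$. By compactness, there is $\varepsilon>0$ such that $(\tau,\rho)$ is a submersion at all points with $|\tau|<\varepsilon$ and $\rho=1$. A point with $|\tau|<\varepsilon$ and $\rho\ge1$ is carried to such a point by some $\psi_t$ with $t\le0$. So $(\tau,\rho)$ is a submersion there too.

A partition of unity now gives a vector field on $\{|\tau|<\varepsilon\}$ on which $d\tau=1$ everywhere and $d\rho=0$ wherever $\rho\ge2$. By properness, its flow maps $\mathcal Y_0$ diffeomorphically onto $\mathcal Y_{\varepsilon/2}$. A suitable $\psi_t$ maps $\mathcal Y_{\varepsilon/2}$ onto $\mathcal Y_1$. $\square$

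Let $\mathcal B\subseteq\mathcal Y_0$ be the compact algebraic set where $K=0$. For distinct poles it is the real Springer fiber of the nilpotent matrix $F$, whose Jordan blocks have sizes $k_i$. We recall Spaltenstein's induction [20].

**Lemma 4.2.** *If all $w_j=1$, then $\mathcal B$ is connected and $\dim\mathcal B\le\nu$.*

**Proof.** The map $V\mapsto V_1$ sends $\mathcal B$ onto the projective space of $\ker F$. Its fibers are the analogous sets for the maps induced by $F$ on $\mathbb R^n/V_1$. Connectedness follows by induction and compactness.

The lines of $\ker F$ contained in $\operatorname{Im}F^{h-1}$ but not in $\operatorname{Im}F^h$, if there are any, form a set of dimension $r_h-1$. For these lines, the Jordan type of the quotient is obtained by lowering $k_{r_h}$ by one, which lowers $\nu$ by $r_h-1$. The dimension bound follows by induction. $\square$

We call a function *exhausting* if it is proper and bounded below.

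**Theorem 4.3.** *Assume (5). Then $\beta(\mathcal H)=M(\underline k,\underline w)$, and $\mathcal H$ has an exhausting Morse function with exactly $M(\underline k,\underline w)$ critical points. If the poles are distinct, then $\mathcal H$ is connected, and this function has exactly one critical point of index zero and none of index greater than $\nu$.*

**Proof.** We work on $\mathcal Y_0$. Represent $V_j$ by its orthogonal projector $\Pi_j$. This embeds $\mathcal Y_0$ as a closed submanifold of the product of $\mathbb R^{r\times n}$ with $\ell-1$ Grassmannians, to which we give the Frobenius metric. On this product consider
$$f=\frac12\sum_\gamma\omega_\gamma K_\gamma^2+\sum_{j<\ell}\operatorname{tr}(\Lambda\Pi_j).$$
On a Grassmannian, the gradient of $\operatorname{tr}(\Lambda\Pi)$ is $(I-\Pi)\Lambda\Pi+\Pi\Lambda(I-\Pi)$, which generates the action of $e^{t\Lambda}$. Hence the gradient flow of $f$ restricts to $\psi_t$ on $\mathcal Y_0$.

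The critical points of $f$ on the product are the points where $K=0$ and every $V_j$ is a coordinate subspace. They are nondegenerate, because the eigenvalues of the Hessian are the $\omega_\gamma$ and differences of distinct diagonal entries of $\Lambda$.

Since the gradient is tangent to $\mathcal Y_0$, the critical points of $f|_{\mathcal Y_0}$ are those of $f$ that lie in $\mathcal Y_0$. At each of them the Hessian operator preserves the tangent space of $\mathcal Y_0$, so its restriction is invertible. Thus $f|_{\mathcal Y_0}$ is an exhausting Morse function.

To count its critical points, label each coordinate vector with the least $j$ such that it belongs to $V_j$. Label $j$ is used $w_j$ times. The conditions $FV_j\subseteq V_{j-1}$ say that the labels increase strictly along each Jordan chain of $F$. So a critical point amounts to a choice of $k_i$ distinct labels for the $i$-th chain, for every $i$, with these total multiplicities. There are $M(\underline k,\underline w)$ such choices.

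The Morse inequalities and (6) now give $\beta(\mathcal H)=M(\underline k,\underline w)$. It follows that there are exactly $\dim H^i(\mathcal H)$ critical points of index $i$.

Finally, let the poles be distinct. Every trajectory of $\psi_t$ in $\mathcal Y_0$ tends to a point of $\mathcal B$ as $t\to-\infty$. By Lemma 4.2, $\mathcal Y_0$ is connected, so there is one critical point of index zero. The index of a critical point is the dimension of the manifold of points that tend to it as $t\to+\infty$. All these points have $K=0$, because $\omega_\gamma>0$. Hence the index is at most $\dim\mathcal B\le\nu$. $\square$

**Remark 4.4.** Under (5), every exhausting Morse function on $\mathcal H$ has at least $M(\underline k,\underline w)$ critical points, and this bound is sharp. Since $\mathcal H$ is then closed in $\mathbb R^{r\times n}$, the bound applies to the cost $\|K-K_0\|^2$, in the Frobenius norm, for almost every reference gain $K_0$ [12, §6].

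## 5. Minimal atlases of $\mathcal H$

### 5.1. Distinct real poles

The next lemma is a version for open manifolds of a standard construction (compare [21]). Its proof is in the Appendix.

**Lemma 5.1.** *Let $X$ be a connected manifold of dimension $d\ge2$. Suppose that it has an exhausting Morse function with finitely many critical points, exactly one of index zero and none of index greater than $\nu$. Then $X$ is the union of at most $\nu+1$ open sets diffeomorphic to $\mathbb R^d$.*

**Theorem 5.2.** *If the poles are real and distinct, then*
$$c(\mathcal H)=1+\sum_{i=1}^r(i-1)k_i .$$
*The minimum is attained by smooth parametrizations with domain $\mathbb R^d$.*

**Proof.** Apply Theorem 3.3 with $a=n$, $b=0$ and $\underline a=\underline k^*$. Then $\underline k'=\underline k$, and (1) gives $c(\mathcal H)\ge1+\nu$.

If $r=1$, then $\mathcal H$ is a point. If $r\ge2$, then $d\geq 2$, and the upper bound follows from Theorem 4.3 and Lemma 5.1. $\square$

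The restriction to tame parametrizations cannot be removed.

**Proposition 5.3.** *If the poles are real and distinct and $k_1>k_r$, then $\mathcal H$ is diffeomorphic to an open subset of $\mathbb R^d$.*

**Proof.** By (1), $d-2\nu=\sum_jr_j(r-r_j)>0$. By Lemma 2.2, $\mathcal H$ is a regular level set of $K\mapsto\det(sI-F-GK)$, so its tangent bundle is stably trivial. By Theorem 4.3, $\mathcal H$ is connected and has the homotopy type of a complex of dimension at most $\nu<d$. It is therefore noncompact and parallelizable.

By Hirsch's theorem [10], such a manifold has an immersion in $\mathbb R^d$. Lemma 4.1 then gives an immersion $g:\mathcal Y_0\to\mathbb R^d$.

Regard $\mathcal Y_0$ as a submanifold of a Euclidean space, and add to $g$ a small generic linear map. Since $2\dim\mathcal B<d$, Sard's theorem shows that the resulting map is injective on $\mathcal B$. It is still an immersion near the compact set $\mathcal B$, so it embeds some neighborhood $\{\rho<\eta\}$. This neighborhood is diffeomorphic to $\mathcal Y_0$, because $\rho|_{\mathcal Y_0}$ is proper and has no positive critical value. $\square$

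### 5.2. Rational atlases

For generic systems and distinct poles, an explicit rational atlas comes within a factor of two of the lower bound, apart from a term depending only on $r$.

**Theorem 5.4.** *Let the poles be distinct, with $a$ real poles and $b$ conjugate pairs. Then $c_{\rm rat}(\mathcal H)\le1+(r-1)(a+b)$. If also $k_1-k_r\le1$, then*
$$1+\tfrac12(r-1)(a+b)-\tfrac14r^2\ \le\ c(\mathcal H)\ \le\ c_{\rm rat}(\mathcal H)\ \le\ 1+(r-1)(a+b).$$

**Proof.** For $t\in\mathbb R$ let $h_t=(1,t,\dots,t^{r-1})$. Let $U_t$ be the open set of those $K\in\mathcal H$ for which $h_t$ annihilates none of the lines $\ker D_K(\lambda)$, with $\lambda$ a pole.

On $U_t$, each of these lines has a unique generator $u_\lambda$ with $h_tu_\lambda=1$, and $u_{\bar\lambda}=\bar u_\lambda$. The families $(u_\lambda)$ with these two properties form a real affine space of dimension $n(r-1)=d$. Those that arise from $U_t$ are exactly the families for which the $n$ vectors $S(\lambda)u_\lambda$ are independent. For such a family, $K$ is recovered rationally from
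$$KS(\lambda)u_\lambda=\operatorname{diag}(\lambda^{k_1},\dots,\lambda^{k_r})u_\lambda .$$
So $U_t$ is the image of a rational parametrization.

For $u\ne0$, the polynomial $t\mapsto h_tu$ has at most $r-1$ roots, and conjugate vectors give the same real roots. Hence a given $K$ lies outside $U_t$ for at most $(r-1)(a+b)$ values of $t$. Any $1+(r-1)(a+b)$ distinct values of $t$ therefore give a cover. The lower bound is Corollary 3.4. $\square$

### 5.3. The atlas of reduced forms

Assume (5). The parametrizations of [1, Sections 5 and 6] are then indexed by the tuples $\mathcal I=(\mathcal I_1,\dots,\mathcal I_\ell)$, where $\mathcal I_j\subseteq\{1,\dots,r\}$ has $w_j$ elements. Their images are as follows. Let the columns of $U_j\in\mathbb R^{r\times w_j}$ be a basis of $\ker D_K(\lambda_j)$. Then $K$ is in the image with index $\mathcal I$ if and only if every submatrix $U_j(\mathcal I_j,:)$ is invertible.

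Call $\mathcal I$ *balanced* if each $i$ belongs to exactly $k_i$ of the sets $\mathcal I_j$.

**Theorem 5.5.** *Assume (5). A subfamily of the atlas of [1] covers $\mathcal H$ if and only if it contains all the members with balanced indices. The smallest subatlas therefore has $M(\underline k,\underline w)=\beta(\mathcal H)$ members. For distinct real poles, this number is $n!/(k_1!\cdots k_r!)$.*

**Proof.** Let $\mathcal I$ be balanced. The diagonal matrix with entries $\prod_{j:\,i\in \mathcal I_j}(s-\lambda_j)$ belongs to $\mathcal H$. Its kernel at $\lambda_j$ is spanned by the $e_i$ with $i\in \mathcal I_j$. So it lies in the image with index $\mathcal I$ and in no other.

Conversely, let $K\in\mathcal H$. The eigenvector matrix
$$P=\begin{bmatrix}S(\lambda_1)U_1&\cdots&S(\lambda_\ell)U_\ell\end{bmatrix}$$
is invertible. By Laplace expansion along its column blocks, its rows can be partitioned into sets $R_1,\dots,R_\ell$ such that the minor of the $j$-th block on $R_j$ is nonzero for every $j$.

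Row $(i,h)$ of that block is $\lambda_j^h$ times row $i$ of $U_j$. Hence the elements of $R_j$ have distinct first indices. These indices form a set $\mathcal I_j$ for which $U_j(\mathcal I_j,:)$ is invertible. Exactly $k_i$ rows of $P$ have first index $i$, so $\mathcal I$ is balanced. $\square$

For distinct real poles and equal controllability indices, this subatlas has at least $r^n/(n+1)^{r-1}$ members. In the same case, $c(\mathcal H)=1+d/2$ and $c_{\rm rat}(\mathcal H)\le1+d$.

## 6. Global parametrizations of $\mathcal H$

We now allow arbitrary Jordan blocks. Lemma 2.3 will reduce the problem to the following case with two inputs.

**Lemma 6.1.** *Let $r=2$, $\delta_1=p$ and $\delta_2=1$. If $\mathcal H$ is acyclic, then $p$ has exactly one real root, not counting multiplicity.*

**Proof.** Put $v=k_2\ge1$, and write the elements of $\mathcal D(\underline k)$ as
$$D=\begin{bmatrix}E&B\\C&R\end{bmatrix}.$$
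Then $D\in\mathcal H$ if and only if $ER-BC=p$ and the four entries have no common root.

We construct elements of $\mathcal H$ as follows. Take $R$ monic of degree $v$, and $B,C$ of degree less than $v$, such that $R\mid p+BC$ and $\gcd(R,B,C)=1$. Then $E=(p+BC)/R$ is monic of degree $k_1$, and $D\in\mathcal H$.

Suppose first that $p$ has no real root. For $D\in\mathcal H$, the monic polynomial $R+iB$ then has no real root. So the number of its roots in the upper half-plane is locally constant on $\mathcal H$. Both choices $R+iB=(s\pm i)^v$ occur, because $R$ and $B$ are then coprime and $BC\equiv-p\pmod R$ can be solved. Thus $\mathcal H$ is disconnected.

Suppose next that $p$ has two consecutive real roots $\lambda<\lambda'$. Take distinct real numbers $z_1,\dots,z_v$ and pairs $(x_i,y_i)\ne(0,0)$ with $x_iy_i=-p(z_i)$. Put $R=\prod_i(s-z_i)$, and define $B,C$ by $B(z_i)=x_i$ and $C(z_i)=y_i$. Fix the data for $i\ge2$, with $z_i>\lambda'+1$. Letting $(x,y,z)=(x_1,y_1,z_1)$ vary gives a continuous map into $\mathcal H$ from the surface
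$$xy=-p(z),\qquad(x,y)\ne(0,0),\qquad z<\lambda'+1 .$$

For $\mu\in\{\lambda,\lambda'\}$, the spaces $\ker D(\mu)$ form a real line bundle on $\mathcal H$, with the section $\sigma_\mu=(R(\mu),-C(\mu))^T$. On the surface, $\sigma_\mu$ vanishes exactly where $z=\mu$ and $y=0$. Near those points it is $R(\mu)/B(\mu)$ times the nonvanishing section $(B(\mu),-E(\mu))^T$. It therefore changes sign there when $z$ crosses $\mu$.

Over the interval $(\lambda,\lambda')$ the surface has two connected sheets, $x>0$ and $x<0$. Define a path $\gamma_\mu$ that starts in the first sheet, moves $z$ slightly past $\mu$ with $x$ fixed, and then moves it back with $y$ fixed. Along this path, $\sigma_\mu$ changes sign once and the other section does not vanish.

If $\gamma_\lambda$ or $\gamma_{\lambda'}$ ends in the first sheet, close it up within that sheet. Otherwise both end in the second sheet, and we join $\gamma_\lambda$ to the reverse of $\gamma_{\lambda'}$ within the two sheets. In either case we obtain a loop on which one of the sections changes sign exactly once. The corresponding line bundle is nontrivial, so $H^1(\mathcal H)\neq0$. $\square$

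**Theorem 6.2.** *Assume that the poles are all real, or all nonreal, or distinct. The following are equivalent.*

*(i) $\mathcal H$ is acyclic.*

*(ii) $\mathcal H$ is diffeomorphic to $\mathbb R^d$.*

*(iii) There is a polynomial parametrization from $\mathbb R^d$ onto $\mathcal H$.*

*(iv) Either $k_i=\deg\delta_i$ for all $i$, or the poles are distinct, exactly one of them is real, and $\underline k=(n-1,1)$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i).

Assume (i). By Lemma 2.3, $\mathcal H$ contains exactly one diagonal matrix, $\operatorname{diag}(g_1,\dots,g_r)$. Fix $i<j$, and let $\Gamma'\subseteq\Gamma$ consist of the matrices whose $i$-th and $j$-th signs agree. Its fixed points are the $D\in\mathcal H$ whose off-diagonal entries vanish outside positions $(i,j)$ and $(j,i)$.

This fixed set is acyclic, hence connected. For $h\ne i,j$, the $h$-th diagonal entry is a monic divisor of $\delta_1\cdots\delta_r$, so it is constant on the fixed set and equals $g_h$. Comparing elementary divisors, we see that the remaining $2\times2$ block ranges over all the matrices of $\mathcal D(k_i,k_j)$ with the Smith form of $\operatorname{diag}(g_i,g_j)$.

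Suppose that $g_j\nmid g_i$. Dividing this block by $g=\gcd(g_i,g_j)$ identifies the fixed set with a set as in Lemma 6.1. Its indices are $k_i-\deg g\geq k_j-\deg g>0$, and $p=(g_i/g)(g_j/g)$. Therefore
$$(g_i/g)(g_j/g)\ \text{ has exactly one distinct real root.}\tag{7}$$

The two factors in (7) are nonconstant and coprime. So (7) is impossible when the poles are all real or all nonreal. In these cases $g_r\mid\dots\mid g_1$, whence $g_i=\delta_i$ and $k_i=\deg\delta_i$.

Now let the poles be distinct. If $r=1$, then $k_1=\deg\delta_1$. If $r\ge2$, then (7) says that every product $g_ig_j$ with $i<j$ has exactly one real root. This forces $r=2$ and exactly one real pole. If $k_2\geq2$, both $g_1$ and $g_2$ would have an irreducible quadratic factor, and exchanging these factors would give a second diagonal element of $\mathcal H$. Hence $k_2=1$, and (iv) holds.

It remains to prove that (iv) implies (iii). Suppose that $k_i=\deg\delta_i$ for all $i$, and let $D\in\mathcal H$. All entries of $D$ are divisible by $\delta_r$, so its last column is $\delta_re_r$. Column operations clear the rest of the last row. Thus the leading block of order $r-1$ has invariant factors $\delta_{r-1}\mid\dots\mid\delta_1$. By induction,
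$$D=\operatorname{diag}(\delta_1,\dots,\delta_r)\,U,$$
where $U$ is a lower triangular polynomial matrix with unit diagonal. Conversely, every matrix of this form in $\mathcal D(\underline k)$ belongs to $\mathcal H$. So $\mathcal H$ is an affine subspace.

In the other case of (iv), write $\delta_1=(s-\lambda)q(s)$, where $q$ has no real root. The elements of $\mathcal H$ are the matrices
$$\begin{bmatrix}(\delta_1+xC)/(s-z)&x\\C&s-z\end{bmatrix},\qquad x,z\in\mathbb R,\quad\deg C<n-1,\quad xC(z)=-(z-\lambda)q(z).$$
With $u=-C(z)/q(z)$, the last equation becomes $z=\lambda+xu$. Hence
$$z=\lambda+xu,\qquad C(s)=-u\,q(z)+(s-z)y(s),\qquad\deg y<n-2,\tag{8}$$
defines a polynomial bijection from the space $\mathbb R^n$ of triples $(x,u,y)$ onto $\mathcal H$. Its inverse is smooth. $\square$

**Example 6.3.** Consider the system of [1, Example 6.2], where
$$\underline k=(3,2),\qquad \delta_1=s^2(s^2+1),\qquad \delta_2=s.$$
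Division by $s$ identifies $\mathcal H$ with the set for indices $(2,1)$ and poles $0,\pm i$, to which (8) applies. With the state coordinates ordered as in [1], we obtain
$$(x,u,y)\longmapsto K=\begin{bmatrix}0&0&-\theta&-x&-xu\\0&0&u\theta&xu&-y\end{bmatrix},\qquad\theta=1+xy+x^2u^2 .$$
This is a polynomial diffeomorphism from $\mathbb R^3$ onto the whole of $\mathcal H$. The local parametrization computed in [1] covers the part where $\theta\neq0$. $\square$

## 7. Conclusions

For distinct real poles, exactly $1+\sum_i(i-1)k_i$ tame parametrizations are needed to cover the manifold of feedback matrices. So, for these poles and at least two inputs, no choice of rational parametrization can make the description in [1] global. The number of parametrizations can nevertheless be reduced from a multinomial coefficient to this value with smooth maps, and to at most $1+n(r-1)$ with rational ones. For real, nonreal or distinct poles, we have also found all the cases in which the manifold is a Euclidean space.

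We have not determined whether the minimum in Theorem 5.2 can always be attained by rational parametrizations. The exact value of $c(\mathcal H)$ for general nonreal or repeated poles also remains open.

## Appendix A. Proof of Lemma 5.1

Choose a complete gradient-like vector field satisfying the Morse–Smale transversality condition [19]. For a critical point $p$, let $E_p$ be the set of points whose descending trajectories tend to $p$. Since the function is exhausting, these sets partition $X$.

If $p$ has index $i$, then $E_p$ is an embedded submanifold diffeomorphic to $\mathbb R^{d-i}$. By transversality, $\overline{E_p}\setminus E_p$ meets only sets $E_q$ with $q$ of larger index.

The set $E_p$ of the unique point of index zero is open and diffeomorphic to $\mathbb R^d$. It remains to find, for each index $i\ge1$ that occurs, one open set diffeomorphic to $\mathbb R^d$ that contains all the $E_p$ of index $i$.

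Let $X_i$ be the complement of the sets $E_q$ of index greater than $i$. It is open. It is also connected, because we have removed finitely many submanifolds of codimension at least two. The sets $E_p$ of index $i$ are disjoint closed submanifolds of $X_i$. They therefore have disjoint tubular neighborhoods $N_p\cong\mathbb R^{d-i}\times\mathbb D^i$ that are closed in $X_i$, where $\mathbb D^i$ is the closed disc.

Join these neighborhoods in a tree by thin tubes in $X_i$. To add one neighborhood, take an arc from the part already joined to a neighborhood not yet joined. Keep the portion between its last exit from the joined part and its next entry into any $N_p$, and thicken it. Let $T$ be the resulting union. Its interior contains all the $E_p$ of index $i$.

Replace each $N_p$ in $T$ by the product of a large closed disc in $\mathbb R^{d-i}$ with $\mathbb D^i$. After rounding corners, the result is a boundary connected sum of discs, hence a disc. Every compact subset of $\operatorname{int}T$ lies in the interior of such a disc.

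The Brown–Stallings theorem [13] states that a manifold in which every compact set lies in an open subset diffeomorphic to $\mathbb R^d$ is itself diffeomorphic to $\mathbb R^d$. So $\operatorname{int}T$ is the required open set. $\square$
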